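\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Minimax Number of Side Queries in Time-Varying Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Minimax Number of Side Queries}
\institute{}
\maketitle

\begin{abstract}
A learner maximizes a reward that stays in a ball of a Reproducing Kernel Hilbert Space and moves by at most $\Delta$ per step. In addition to bandit feedback, it can ask an expert for evaluations with noise variance $s^2$. Mauduit, Berthier and Simonetto state that $\mathcal O(\log^d t)$ such queries per step give dynamic regret $\Ot(\sqrt T)$. We show that no algorithm has this guarantee under their assumptions, and we determine the correct trade-off up to constant factors.

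When the bandit observations are too few or too noisy to suffice, average regret $\ve$ takes on the order of
\[
D(\ve)\,(1+s^2/\ve^2)\,\min\{1,\Delta/\ve+1/T\}
\]
queries per step, provided that the expert can be consulted before acting. Here $D(\ve)$ has order $(\log\frac1\ve/\log\log\frac1\ve)^d$ for the squared exponential kernel and $\ve^{-d/\nu}$ for the Mat\'ern kernel. We also find the minimax regret when the expert is consulted after acting, under a hard budget per step. The results hold on every convex body, uniformly in the horizon, the drift and the noise, and they include exact experts.

\keywords{Gaussian Processes \and Side queries \and Dynamic regret \and Minimax rates \and Polynomial meshes.}
\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be compact and convex with nonempty interior, and let $f_1,f_2,\ldots$ be unknown reward functions on $\X$. At step $t$ a learner plays $x_t\in\X$ and sees $f_t(x_t)$ with independent $\mathcal N(0,\sigma^2)$ noise. Its performance is measured by the dynamic regret
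\begin{equation}
R_T=\sum_{t=1}^T\Big(\max_{x\in\X}f_t(x)-f_t(x_t)\Big).
\end{equation}
If the reward keeps moving, one observation per step does not give $R_T=o(T)$. Mauduit, Berthier and Simonetto~\cite{MBS} therefore let the learner request further evaluations from an expert, and ask how many are required. We answer this question under their two assumptions.

The first assumption concerns regularity in space. The kernel $k$ is normalized by $k(x,x)=1$. It is either the squared exponential (SE) kernel $\exp(-|x-x'|^2/2\ell^2)$, or the Mat\'ern kernel of smoothness $\nu>0$, whose spectral density is proportional to $(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$. We write $\|\cdot\|_k$ for the norm of its Reproducing Kernel Hilbert Space (RKHS) on $\X$.

\begin{assumption}\label{as1}
Every $f_t$ belongs to $\F=\{f:\|f\|_k\le B\}$.
\end{assumption}

In particular $|f_t|\le B$. The second assumption concerns regularity in time.

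\begin{assumption}\label{as2}
For a known $\Delta\in[0,1]$ and all $t$, $\|f_{t+1}-f_t\|_\infty\le\Delta$.
\end{assumption}

A deterministic sequence satisfying both assumptions is called \emph{admissible}. In~\cite{MBS} the drift is set to $\Delta=1$; here it is a free parameter. The letters $c,C$ denote positive constants that depend only on $(\X,k,B)$ and may change between lines. The symbol $\asymp$ means equality up to such constants.

\subsection{Related work}

The regret analysis of static Gaussian Process (GP) bandits begins with Srinivas and coauthors~\cite{Srinivas}. Lower bounds based on bump functions are due to Bull~\cite{Bull} without noise and to Scarlett and coauthors~\cite{SBC} with noise. For the SE kernel, the effective dimension $(\log T/\log\log T)^d$ appears in~\cite{Iwazaki,Janz,MaScarlett}. In particular, Ma and Scarlett~\cite{MaScarlett} locate the static minimax regret on the cube within a factor $\sqrt{\log T}$.

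Time-varying rewards without side queries are usually studied under a total variation budget $V_T$, following Besbes and coauthors~\cite{BGZ}. Up to logarithmic factors, the minimax regret is then $V_T^{1/3}T^{2/3}$ for the SE kernel and $V_T^{\nu/(3\nu+d)}T^{(2\nu+d)/(3\nu+d)}$ for the Mat\'ern kernel~\cite{Hong,IT,CS}. Our lower bound shares with these works the idea of placing independent hard instances in consecutive blocks. For finitely many arms, a drift limit per step is treated in~\cite{KG} and a feedback budget in~\cite{LiLi}. Khodadadian~\cite{Khod} tracks a drifting fixed point with several queries per round and uses triangular time profiles in a lower bound, as we do.

The closest work is~\cite{MBS}. Its Theorem~1 states that, for the SE kernel, the algorithm SparQ-GP-UCB has regret $\Ot(\sqrt T)$ with high probability, using $\mathcal O(\log^dt)$ noisy queries at step $t$. The sequel~\cite{MBS2} replaces Assumption~\ref{as2} by a model of centered random drift. It gives upper and lower bounds on the number of queries, with a gap between them. That model is different, and we make no claim about it.

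Several of our tools come from elsewhere. Reconstruction from norming sets is the method of Jetter, St\"ockler and Ward~\cite{JSW}, and the norming sets we use are those of Dai and Prymak~\cite{DP}. For finitely many arms, median elimination~\cite{EMM} and MOSS~\cite{AB} avoid the logarithm that a union bound would cost. Our separate treatment of under- and overestimation is modeled on the analysis of MOSS. Polynomials with a Gaussian weight are a standard device in the SE space, see Karvonen and Suzuki~\cite{KS}. Finally, continuous priors give lower bounds for randomized algorithms that take exact linear measurements, as in Heinrich~\cite{Heinrich} and Krieg~\cite{Krieg}. The latter shows that $n$ measurements leave an uncertainty of order at least $1/n$ about an arbitrary norm on its unit ball in dimension $2n$. We need an uncertainty of constant order, and we prove one for the cube.

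\subsection{Contributions}

\begin{itemize}[label=$\bullet$]
\item We determine, up to constant factors, the number of queries needed for a given regret (Theorem~\ref{thm:queries}). The lower bound allows randomization, adaptive query locations and any allocation of the budget over time.

\item We determine the minimax regret with $q$ queries per step, asked after the action as in~\cite{MBS} (Theorem~\ref{thm:regret}). The optimal policy does not need the horizon. The terms caused by noise have the exponents suggested by the bandit literature, with no logarithmic gap. Further terms persist even for an exact expert.

\item We show that Theorem~1 of~\cite{MBS} is false as stated, so it cannot be strengthened under the same hypotheses. We identify when its conclusions can be recovered, and obtain them with fewer queries (Corollary~\ref{cor}). If the expert is consulted before acting, any diverging number of queries per step gives no-regret. If moreover $s\le T^{-1/2}$, then $\Theta((\log T/\log\log T)^d)$ queries per step are necessary and sufficient for regret $\sqrt T$.
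\end{itemize}

\section{Problem setting}

\subsection{Side queries}

A query at $z\in\X$ during step $t$ returns $f_t(z)$ plus independent $\mathcal N(0,s^2)$ noise, and incurs no regret. Queries are asked one at a time and may depend on everything seen so far. Both $s$ and $\sigma$ are known, and either may be zero.

In the \emph{late protocol}, the queries of step $t$ are asked after $x_t$ has been played. This is the order of Algorithm~1 in~\cite{MBS}. In the \emph{early protocol}, they may also be asked before $x_t$ is played.

For $\ve>0$, let $L(\ve)=\log(e^e+1/\ve)$ and define the effective dimension
\begin{equation}
D(\ve)=\big(L(\ve)/\log L(\ve)\big)^d\quad\text{(SE)},\qquad
D(\ve)=1+\ve^{-d/\nu}\quad\text{(Mat\'ern)}.
\end{equation}
This function is continuous and decreasing, and $1\le D(\ve/2)\le CD(\ve)$. For the SE kernel we also have
\begin{equation}\label{eq:slow}
D(\ve^2)\le CD(\ve),\qquad D(\ve)\le C\ve^{-1/4}\qquad(0<\ve\le1).
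\end{equation}
The central quantity of the paper is
\begin{equation}\label{eq:Q}
Q_s(\ve)=D(\ve)\Big(1+\frac{s^2}{\ve^2}\Big)\rho(\ve),\qquad
\rho(\ve)=\min\Big\{1,\frac\Delta\ve+\frac1T\Big\}.
\end{equation}
Its three factors are the number of locations to examine, the number of repetitions at each, and the frequency at which the answers must be renewed. Multiplying $\ve$ by a constant changes $Q_s(\ve)$ by at most a constant factor, uniformly in $s,\Delta,T$.

\subsection{Sparse reconstruction}

We choose the query locations with the following result.

\begin{proposition}[Theorem 1.1 of~\cite{DP}]\label{prop:mesh}
For every integer $m\ge1$ there are points $z_1,\ldots,z_N\in\X$, with $N\le Cm^d$, such that $\max_\X|p|\le2\max_i|p(z_i)|$ for every polynomial $p$ of total degree at most $m$.
\end{proposition}

It has the following consequence, proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:recon}
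For every $\eta\in(0,1]$ there are $N\le CD(\eta)$ nodes $z_i\in\X$ and weights $\lambda(x)\in\R^N$ such that, for all $x\in\X$ and $f\in\F$,
\[
1\le\|\lambda(x)\|_1\le2,\qquad \Big|f(x)-\sum_{i=1}^N\lambda_i(x)f(z_i)\Big|\le\eta .
\]
\end{lemma}

Because the weights are bounded in $\ell_1$, a bias $\beta$ in the data moves the reconstruction by at most $2\beta$. We can therefore handle the drift as a bias, without modeling it as noise.

\section{MeshQ Algorithm}

Our algorithm, MeshQ, repeatedly calls a routine \textsc{Refresh}$(\eta)$ that returns a point within about $\eta$ of optimal. The routine uses the nodes and weights of Lemma~\ref{lem:recon}. It also uses a finite set $\mathcal C\subset\X$ such that $\max_{\mathcal C}f\ge\max_\X f-\eta$ for all $f\in\F$. Such a set exists because $|f(x)-f(x')|\le B\sqrt{2-2k(x,x')}$.

{\bf First}, the routine queries all nodes equally often. {\bf Second}, it repeatedly maximizes the reconstruction and queries again one of the nodes on which the maximum depends. A node whose value is overestimated thus attracts queries until it is corrected. {\bf Third}, it returns one of these maximizers at random.

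\begin{algorithm}[H]
\caption{\textsc{Refresh}$(\eta)$}
\begin{algorithmic}[1]
\State Set $r=1+\lfloor s^2/\eta^2\rfloor$ and $\pi_i(x)=|\lambda_i(x)|/\|\lambda(x)\|_1$
\State Query each node $z_i$ exactly $r$ times; let $\bar y_i$ be the mean of its answers
\For{$j=1,\ldots,Nr$}
\State Let $\hat x_j$ maximize $\hat f_j(x)=\sum_i\lambda_i(x)\bar y_i$ over $\mathcal C$
\State Draw $I_j\sim\pi(\hat x_j)$, query $z_{I_j}$ and update the mean $\bar y_{I_j}$
\EndFor
\State \Return $\hat x=\hat x_J$, with $J$ uniform on $\{1,\ldots,Nr\}$
\end{algorithmic}
\end{algorithm}

The routine asks $2Nr\le C_1D(\eta)(1+s^2/\eta^2)$ queries, for a constant $C_1$ that we now fix. MeshQ calls it according to one of two schedules.

\smallskip\noindent\emph{Burst schedule, for a target $\ve$.} Set $\eta=\ve/21$ and cut time into blocks of length $\lceil1/\rho(\eta)\rceil$. Run \textsc{Refresh}$(\eta)$ within the first step of each block, and play its output throughout the block. In the late protocol, delay all actions by one step.

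\smallskip\noindent\emph{Paced schedule, for a budget of $q$ queries per step.} For an integer $u\ge1$, let $\eta(u)$ be the least $\eta\in(0,1]$ such that
\begin{equation}\label{eq:afford}
C_1D(\eta)(1+s^2/\eta^2)\le qu.
\end{equation}
If there is none, set $\eta(u)=1$, and replace the call below by an arbitrary output. Let $w$ be the least integer with $\eta(w)\le w\Delta$, and $w=\infty$ if $\Delta=0$. Block $b=1,2,\ldots$ has length $u_b=\min\{2^{b-1},w\}$. During block $b$, run \textsc{Refresh}$(\eta(u_b))$ at the rate of $q$ queries per step. Play its output throughout block $b+1$.

\smallskip
In both schedules, any action left unspecified is arbitrary.

\subsection{Main results}

\begin{theorem}[Number of side queries]\label{thm:queries}
There are constants $c_0,C>0$ such that the following holds for all $T\ge1$, $\Delta\in[0,1]$, $s,\sigma\ge0$ and $0<\ve\le c_0$.
\begin{enumerate}[label=(\alph*)]
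\item In the early protocol, MeshQ with the burst schedule asks at most $CTQ_s(\ve)$ queries. On every admissible sequence it has $\E R_T\le\ve T$, and, for any $\delta\in(0,1)$, $R_T\le\ve T\sqrt{\log(e/\delta)}$ with probability at least $1-\delta$. In the late protocol, both regret bounds hold with $2B+2\Delta T$ added.
\item Suppose that $Q_\sigma(\ve)\ge1/c_0$. In either protocol, consider a policy that asks at most $c_0TQ_s(\ve)$ queries in expectation on every admissible sequence. Then on some admissible sequence it has $R_T\ge2\ve T$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

The condition in (b) says that the one free observation per step falls short of the same count, computed with its own noise level. Some such condition is unavoidable, since otherwise no query may be needed. If $s\le\sigma$, then $Q_s\le Q_\sigma$, and the theorem gives an unconditional statement. In the early protocol, the least total number of evaluations, free ones included, that guarantees $\E R_T\le\ve T$ is then $\asymp T(1+Q_s(\ve))$.

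We next fix the budget and ask for the regret. Put $v=s^2/q$. Define a learning rate $\zeta_T$ and a tracking rate $\tau$ by
\begin{align*}
\text{SE:}\quad&\zeta_T=\sqrt{\frac{vD(1/T)}{T}},&
\tau&=\Delta+\frac{\Delta D(\Delta)}q+\big(v\Delta D(\Delta)\big)^{1/3},\\
\text{Mat\'ern:}\quad&\zeta_T=(qT)^{-\frac\nu d}+\Big(\frac vT\Big)^{\frac\nu{2\nu+d}},&
\tau&=\Delta+\Big(\frac\Delta q\Big)^{\frac\nu{\nu+d}}+(v\Delta)^{\frac\nu{3\nu+d}},
\end{align*}
with $\tau=0$ when $\Delta=0$.

\begin{theorem}[Minimax regret]\label{thm:regret}
Let $q\ge1$ be an integer with $v\le\min\{1,\sigma^2\}$, and let $k$ be SE, or Mat\'ern with $\nu\ne d$. Let $R_T^*$ be the infimum of the worst-case expected regret over policies that ask at most $q$ queries per step in the late protocol. Then, for all $T\ge1$ and $\Delta\in[0,1]$,
\begin{equation}
R_T^*\asymp\Psi_T:=1+T\zeta_T+T\tau .
\end{equation}
MeshQ with the paced schedule attains this order without knowing $T$. It also has $R_T\le C\Psi_T\sqrt{\log(e/\delta)}$ with probability at least $1-\delta$.
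\end{theorem}

For $\nu=d$ the proof gives the same bounds, with $(\log T)/q$ added to $\Psi_T$ in the upper bounds. The three terms of $\tau$ come, in order, from the delay of one step, the time needed to visit all nodes, and the noise. Queries reduce $\tau$ until $q\asymp D(\Delta)(1+s^2/\Delta^2)$. Beyond that point they gain at most a constant factor.

We now specialize to the setting of~\cite{MBS}.

\begin{corollary}\label{cor}
Take the SE kernel, $\Delta=1$ and any $\sigma\ge0$, and let $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item In the late protocol, every policy, whatever its number of queries, has $R_T\ge cT$ with probability at least $1-e^{-T/8}$ on some admissible sequence.
\item In the early protocol, with fixed $s>0$ and $\Theta(\log^dT)$ queries per step, the minimax expected regret is
\[
\Theta\Bigg(T\Big(\frac{\log\log T}{\log T\,\log\log\log T}\Big)^{d/2}\Bigg).
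\]
The lower bound also holds with probability at least $3/4$.
\item In the early protocol, with fixed $s\ge0$ and $q_T$ queries per step, the minimax expected regret is $o(T)$ if and only if $q_T\to\infty$.
\item In the early protocol, with $s$ possibly depending on $T$, the least number of queries per step that guarantees $\E R_T\le\sqrt T$ is
\[
\Theta\big((1+s^2T)(\log T/\log\log T)^d\big).
\]
If $s\le1/T$, a budget of this order guarantees $\E R_T\le1$.
\end{enumerate}
\end{corollary}

\subsection{Role of the expert}

Parts (i) and (ii) show that Theorem~1 of~\cite{MBS} fails under either order of queries and actions. We indicate the two steps of its proof that are responsible, and then comment on query locations.

\begin{itemize}
\item \textbf{Timing.} That proof applies a confidence bound for a fixed function to $f_t$, although the data concern earlier rewards. Under Assumption~\ref{as2}, the increment $f_t-f_{t-1}$ is an error common to all these data, and averaging does not reduce it.
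\item \textbf{Accuracy.} The variational posterior of~\cite{Burt} with $M$ inducing inputs is computed from all $t$ observations. The proof in~\cite{MBS} identifies it with the regression on $M$ noisy answers at those inputs. The variance of the latter is at least $s^2/(s^2+M)$ at every point, so it cannot decay polynomially in $t$ when $M$ is polylogarithmic.
\item \textbf{Location.} In~\cite{MBS} the expert is asked only about points played earlier. Our lower bounds hold a fortiori under this restriction. The burst schedule can also respect it by first playing each of its nodes once, which adds at most $CD(\ve)$ to the regret. For the paced schedule we assume unrestricted locations in $\X$.
\end{itemize}

\section{Proofs of main theorems and additional results}

\subsection{Proof of Theorem~\ref{thm:queries}(a)}

We first bound the error of one call of the routine. The number of nodes does not appear in the bound.

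\begin{proposition}\label{prop:refresh}
Let $f\in\F$. Suppose that each query of \textsc{Refresh}$(\eta)$ is answered for a function within $\beta$ of $f$ in supremum norm. Then
\[
\max_\X f-f(\hat x)\le3\eta+4\beta+4\eta W
\]
for a random variable $W\ge0$ with $\E e^{W^2/8}\le4$.
\end{proposition}

\begin{proof}
Write the noise of the $n$-th answer at $z_i$ as $s\xi_{i,n}$, for an infinite array of independent standard Gaussians. Put $U_{i,n}=\sqrt r\,|\xi_{i,1}+\dots+\xi_{i,n}|/n$. Let $n_i(j)\ge r$ be the number of answers at $z_i$ when $\hat x_j$ is computed. Since $s/\sqrt r\le\eta$, Lemma~\ref{lem:recon} gives
\[
|\hat f_j(x)-f(x)|\le\eta+2\beta+2\eta\sum_i\pi_i(x)U_{i,n_i(j)} .
\]
Let $x^\circ$ maximize $f$ over $\mathcal C$. Apply this bound at $x^\circ$ and at $\hat x_J$, and use $\hat f_J(\hat x_J)\ge\hat f_J(x^\circ)$. We obtain the claimed inequality with $W=(W_1+W_2)/2$, where
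\[
W_1=\sum_i\pi_i(x^\circ)\sup_{n\ge r}U_{i,n},\qquad
W_2=\sum_i\pi_i(\hat x_J)U_{i,n_i(J)} .
\]

Let $\Phi(y)=e^{y^2/8}$, which is convex, and let $G$ be a standard Gaussian. Sample means form a reverse martingale, so $\exp(U_{i,n}^2/16)$ is a reverse submartingale in $n$. Doob's $L^2$ inequality gives
\[
\E\sup_{n\ge r}\Phi(U_{i,n})\le4\,\E\Phi(G)=8/\sqrt3<5 .
\]
The weights $\pi_i(x^\circ)$ are deterministic, so $\E\Phi(W_1)\le5$ by Jensen's inequality.

Given the whole noise array and the earlier draws, $I_j$ has law $\pi(\hat x_j)$. Jensen's inequality therefore gives
\[
\E\Phi(W_2)\le\frac1{Nr}\,\E\sum_{j=1}^{Nr}\Phi\big(U_{I_j,n_{I_j}(j)}\big).
\]
The pairs $(I_j,n_{I_j}(j))$ are distinct, because each draw increases the count of its node. Let $\psi(y)=e^y-1-y\ge0$. For $y\ge0$ we have $e^y\le2+2\psi(y)$, and the power series shows that $\psi(\gamma y)\le\gamma^2\psi(y)$ for $\gamma\in[0,1]$. As $U_{i,n}^2$ has the law of $(r/n)G^2$,
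\[
\E\Phi(W_2)\le2+\frac2{Nr}\sum_{i=1}^N\sum_{n\ge r}\frac{r^2}{n^2}\,\E\psi(G^2/8)
\le2+4\Big(\frac2{\sqrt3}-\frac98\Big)<3 .
\]
By convexity, $\E\Phi(W)\le(5+3)/2=4$. \qed
\end{proof}

A convex combination $\bar W$ of such variables, with deterministic weights, again satisfies $\E e^{\bar W^2/8}\le4$. By the inequalities of Jensen and Markov,
\begin{equation}\label{eq:W}
\E\bar W\le4,\qquad \Pr\big(\bar W>4\sqrt{\log(e/\delta)}\big)\le\delta .
\end{equation}

Consider now the burst schedule, with block length $w=\lceil1/\rho(\eta)\rceil$. There are at most $T\rho(\eta)+1\le2T\rho(\eta)$ blocks. The number of queries is thus at most $2C_1TQ_s(\eta)\le CTQ_s(\ve)$.

In each block, Proposition~\ref{prop:refresh} applies to the first reward with $\beta=0$. The other rewards of the block are within $(w-1)\Delta\le\eta$ of the first one, which adds at most $2\eta$ to the regret of each step. Hence $R_T\le\eta T(5+4\bar W)$. Both bounds follow from~\eqref{eq:W} and $\ve=21\eta$. Delaying the actions costs at most $2B$ at the first step and $2\Delta$ at each later step. \qed

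\subsection{Proof of Theorem~\ref{thm:queries}(b)}

We hide a peak at one of about $D(\ve)$ positions. Functions in the SE space are analytic, so one exact evaluation far from a peak could reveal its position. To prevent this we add a random mask. The mask must be uniformly smaller than the peak, so that the maximum stays at the peak and the drift stays of the same order. We use two ingredients, proved in Appendices~\ref{app:approx} and~\ref{app:mask}.

\begin{lemma}\label{lem:bumps}
There is a constant $\kappa\in(0,1]$ such that, for every $0<a\le c$, there are $N\ge cD(a)$ functions $\phi_j$ on $\X$ with
\[
\sum_j|\phi_j|\le1,\qquad\max\phi_j\ge\kappa,\qquad\min\phi_j\le-\kappa .
\]
For the SE kernel, $\|\sum_j\vartheta_j\phi_j\|_k\le(B/a)\|\vartheta\|_\infty$ for all $\vartheta\in\R^N$. For the Mat\'ern kernel, the supports are disjoint and $\|\phi_j\|_k\le B/a$.
\end{lemma}

A \emph{strategy of size $n$} makes a bounded number of measurements of an unknown $\vartheta\in\R^N$. An exact measurement with vector $\mv$ returns $\langle\mv,\vartheta\rangle$. A noisy one adds a fresh standard Gaussian to this value. All decisions are Borel functions of the previous results. Whatever the results, there are at most $n$ exact measurements, and the noisy ones satisfy $\sum|\mv|^2\le n$. The list of results is called the transcript.

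\begin{proposition}[Masking]\label{prop:mask}
Consider a strategy of size $n$ and a mask $\theta\in\R^N$ in one of the following cases:
\begin{enumerate}[label=(\Alph*)]
\item the $\theta_i$ are independent, with density $\frac8{3\pi}\cos^4y$ on $(-\pi/2,\pi/2)$;
\item $\theta=0$, and every measurement vector has at most one nonzero coordinate.
\end{enumerate}
Let $h\ge1$. Let $P_0$ be the law of the transcript for $\vartheta=\theta$, and $P_j$ its law for $\vartheta=\theta\pm he_j$, with an independent fair sign. Then, for all events $A_1,\ldots,A_N$,
\[
\sum_{j=1}^NP_j(A_j)\le\sum_{j=1}^NP_0(A_j)+h^2\big(4\sqrt{nN}+n\big).
\]
\end{proposition}

\noindent{\bf The random sequence.}
Set $h=10/\kappa$, $H=h+2$ and $a=64H\ve$. For $c_0$ small enough, Lemma~\ref{lem:bumps} applies to this $a$. We choose a block length $w$ and amplitudes $\alpha_1,\ldots,\alpha_w$ as follows.
\begin{itemize}
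\item If $\Delta T\le a$, take $w=T$ and $\alpha_i=a$. Here $\rho(a)\le2/T$.
\item Otherwise take $w=\lceil a/\Delta\rceil\le T$ and $\alpha_i=\frac aw\min\{i-\frac12,w-i+\frac12\}$. Here $\rho(a)\le\min\{1,2\Delta/a\}$. Consecutive amplitudes differ by at most $\Delta$, and $\alpha_1=\alpha_w\le\Delta/2$.
\end{itemize}
In both cases, with $M=\lfloor T/w\rfloor$,
\begin{equation}\label{eq:blocks}
w\le3/\rho(a),\qquad Mw\ge T/2,\qquad 0<\alpha_i\le a,\qquad\sum_i\alpha_i\ge aw/4 .
\end{equation}

Independently for each of the $M$ blocks, draw a uniform index $J\in\{1,\ldots,N\}$, a fair sign and a mask $\theta$. We use mask (A) for the SE kernel and mask (B) for the Mat\'ern kernel. Put $\vartheta=\theta\pm he_J$ and $g=\sum_j\vartheta_j\phi_j$. The reward at the $i$-th step of the block is $\alpha_ig/H$. After the last block the reward is zero. Since $\|\vartheta\|_\infty\le H$ and $|g|\le H$, every realization is admissible.

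\smallskip\noindent{\bf Regret in a block.}
The mask contributes at most $2$ to $|g|$. Therefore $\max g\ge h\kappa-2=8$ for either sign, while $g(x)\le7$ whenever $|\phi_J(x)|\le\kappa/2$. Let $x_1,\ldots,x_w$ be the actions in the block, and define
\[
A_j=\Big\{\sum_i\alpha_i\one\{|\phi_j(x_i)|>\kappa/2\}\ge\tfrac12\sum_i\alpha_i\Big\}.
\]
Call the block \emph{won} if $A_J$ occurs. By~\eqref{eq:blocks}, a block that is not won has regret at least $aw/(8H)$. At any point, at most $2/\kappa$ of the $|\phi_j|$ exceed $\kappa/2$. Consequently $\sum_j\one_{A_j}\le4/\kappa$.

\smallskip\noindent{\bf Probability of winning.}
Let $\bar n=16c_0TQ_s(\ve)/M$. The expected number of blocks with more than $\bar n$ queries is at most $M/16$. By~\eqref{eq:blocks} and $a\asymp\ve$,
\begin{align}
\bar n&\le32c_0wQ_s(\ve)\le Cc_0D(a)(1+s^2/a^2),\label{eq:n1}\\
w&\le c_0wQ_\sigma(\ve)\le Cc_0D(a)(1+\sigma^2/a^2),\label{eq:n2}
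\end{align}
where~\eqref{eq:n2} uses the hypothesis $c_0Q_\sigma(\ve)\ge1$. Here and below, $C$ does not depend on $c_0$.

Fix a block. Modify the policy so that, instead of exceeding $\bar n$ queries in this block, it stops querying and plays a fixed point. Condition on the history before the block and on the internal randomness of the policy. An observation at $x$ during the $i$-th step measures $\vartheta$ with the vector $(\alpha_i/H)(\phi_j(x))_j$, whose Euclidean norm is at most $a$.

If $s\le a$, we also condition on the expert's noise and regard the queries as exact measurements. By~\eqref{eq:n1}, there are at most $Cc_0D(a)$ of them. If $s>a$, we divide the answers by $s$. They become noisy measurements with $\sum|\mv|^2\le\bar na^2/s^2\le Cc_0D(a)$. We treat the $w$ bandit observations in the same way, using $\sigma$ and~\eqref{eq:n2}.

The result is a strategy of size $n\le Cc_0N$. For the Mat\'ern kernel, its vectors have at most one nonzero coordinate. All the variables on which we conditioned are independent of $\vartheta$ and $J$. By Proposition~\ref{prop:mask}, the modified policy wins the block with probability
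\[
\frac1N\sum_jP_j(A_j)\le\frac4{\kappa N}+h^2\big(4\sqrt{Cc_0}+Cc_0\big)\le\frac1{16}
\]
for $c_0$ small enough. The first term is small because $N\ge cD(64Hc_0)$.

\smallskip\noindent{\bf End of the proof.}
The original and modified policies agree unless the former exceeds $\bar n$ queries in the block. Hence the original policy wins at most $M/16+M/16=M/8$ blocks in expectation. By Markov's inequality, with probability at least $3/4$ it wins fewer than $M/2$ blocks. In that case
\[
R_T\ge\frac M2\cdot\frac{aw}{8H}\ge\frac{aT}{32H}=2\ve T .
\]
This probability is an average over admissible sequences, so it is at least $3/4$ for one of them. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{sec:proof2}

\noindent{\bf Upper bound.}
Let $f$ be the first reward of block $b$ in the paced schedule. By~\eqref{eq:afford}, the call of this block ends within the block, and Proposition~\ref{prop:refresh} applies with $\beta=u_b\Delta$. Block $b+1$ has length at most $2u_b$, so its rewards are within $3u_b\Delta$ of $f$. Each of its steps therefore has regret at most
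\[
C\eta(u_b)(1+W_b)+10u_b\Delta .
\]
If the call was skipped, this holds with $W_b=0$, since then $\eta(u_b)=1$ and the regret is at most $2B$. Blocks of length $w$ have $\eta(w)\le w\Delta$. Summing over the blocks, and reading $w\Delta$ as $0$ when $\Delta=0$, we get
\begin{equation}\label{eq:paced}
R_T\le2B+C(1+\bar W)\Big(Tw\Delta+\sum_{i\ge0:\,2^i\le T}2^i\eta(2^i)\Big).
\end{equation}
Note that~\eqref{eq:afford} can be written $C_1D(\eta)(1/q+v/\eta^2)\le u$.

We first bound $w\Delta$ when $\Delta>0$. If $\tau\le1$, then $D(\tau)\le D(\Delta)$ for the SE kernel, and $D(\tau)\le2\tau^{-d/\nu}$ for the Mat\'ern kernel. In both cases the definition of $\tau$ gives
\[
D(\tau)(1/q+v/\tau^2)\le4\tau/\Delta .
\]
Thus $u=\lceil(4C_1+1)\tau/\Delta\rceil$ satisfies $\eta(u)\le\tau\le u\Delta$. The same is trivially true if $\tau>1$. Hence $w\le u$ and $w\Delta\le C\tau$.

We next bound the sum in~\eqref{eq:paced}. Let $A$ be a large constant. For the SE kernel, consider $\eta=u^{-2}+A\sqrt{vD(1/u)/u}$. By~\eqref{eq:slow}, $D(\eta)\le CD(1/u)\le Cu^{1/4}$, so~\eqref{eq:afford} holds as soon as $u\ge C$. Since $\eta(u)\le1$ always, it follows that
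\[
\eta(u)\le C\big(u^{-2}+\sqrt{vD(1/u)/u}\big)\qquad\text{for all }u\ge1 .
\]
For the Mat\'ern kernel, consider $\eta=A(qu)^{-\nu/d}+A(v/u)^{\nu/(2\nu+d)}$. This value either exceeds $1$ or satisfies~\eqref{eq:afford}, so it bounds $\eta(u)$.

Summing geometric series gives $\sum_i2^i\eta(2^i)\le C(1+T\zeta_T)$ in both cases. When $\nu=d$, there is an additional term $C(\log T)/q$. The upper bounds now follow from~\eqref{eq:paced} and~\eqref{eq:W}.

\smallskip\noindent{\bf Lower bound from the delay.}
Fix a nonconstant $\phi\in\F$ with $|\phi|\le1$, and let $c_\phi=\max\phi-\min\phi>0$. At any point, the regrets for $\phi$ and for $-\phi$ add up to $c_\phi$. The first action is chosen without information, so the two constant sequences $\pm\phi$ give $R_T^*\ge c_\phi/2$.

Now let $f_t=\pm\Delta\phi/2$ with independent fair signs. This sequence is admissible, and in the late protocol $x_t$ is independent of the $t$-th sign. Given the past, step $t$ has expected regret $\Delta c_\phi/4$, and its regret is at least this value with probability at least $1/2$. Therefore
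\begin{equation}\label{eq:delay}
R_T^*\ge c(1+\Delta T).
\end{equation}

\smallskip\noindent{\bf Lower bound from the budget.}
Let $\ve'>0$ be any summand of $\zeta_T$ or $\tau$ other than $\Delta$. Note that $\ve'\le C$. Put $\ve=\gamma\ve'$, for a small constant $\gamma\in(0,1]$. It is enough to show that $R_T^*\ge c\ve T$.

If $\ve\le\Delta$, this follows from~\eqref{eq:delay}. Otherwise $\rho(\ve)\ge\max\{\Delta/\ve,1/T\}$. Using $q\ge1$ and $v\le\sigma^2$, we obtain
\begin{equation}\label{eq:four}
Q_\sigma(\ve)\ge\frac{Q_s(\ve)}q\ge D(\ve)\max\Big\{\frac1{qT},\frac v{T\ve^2},\frac\Delta{q\ve},\frac{v\Delta}{\ve^3}\Big\}.
\end{equation}
For the Mat\'ern kernel, the four summands correspond in order to the four entries of the maximum. Since $D(\ve)\ge\ve^{-d/\nu}$, the right side is at least $\gamma^{-d/\nu}$.

For the SE kernel, the three summands correspond to the last three entries. If $\ve'=\zeta_T$, then~\eqref{eq:slow} gives $\ve'\le CT^{-1/4}$, and hence $D(\ve)\ge D(\ve')\ge cD(1/T)$. In the other two cases it gives $\ve'\le C\Delta^{1/4}$, and hence $D(\ve)\ge cD(\Delta)$. The right side of~\eqref{eq:four} is then at least $c/\gamma$, with $c$ independent of $\gamma$.

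Choose $\gamma$ so that $\ve\le c_0$ and the right side of~\eqref{eq:four} is at least $1/c_0$. Then $qT\le c_0TQ_s(\ve)$ and $Q_\sigma(\ve)\ge1/c_0$. Theorem~\ref{thm:queries}(b) gives $R_T^*\ge\ve T$. \qed

\subsection{Proof of Corollary~\ref{cor}}

For (i), take the sequence with independent signs from Section~\ref{sec:proof2}. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-T/8}$, at least $T/4$ steps have regret at least $c_\phi/4$. By averaging, the same holds for some fixed sequence of signs.

For the other parts, $\Delta=1$ gives $\rho(\ve)=1$ for $\ve\le1$. The burst schedule then asks the same number of queries at each step. Moreover $Q_\sigma(\ve)\ge D(\ve)\ge1/c_0$ for all small $\ve$, so both parts of Theorem~\ref{thm:queries} apply.

For (ii), write the stated rate as $T\ve_T$. For every fixed $\gamma>0$ and large $T$, the quantity $Q_s(\gamma\ve_T)$ is $\asymp s^2\gamma^{-2}\log^dT$. Take $\gamma$ large in (a) and small in (b).

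For (iii), if $q_T\to\infty$, then (a) applies to each fixed $\ve$ for all large $T$. If $q_T$ is bounded along a subsequence, then (b) applies along it with a fixed small $\ve$.

For (iv), take $\ve=T^{-1/2}$ and then $\ve=1/T$. \qed

\section{Conclusion}

The number of side queries needed to follow a drifting RKHS reward is the product of an effective dimension, a repetition count and a renewal frequency. With constant drift and the SE kernel, polylogarithmically many queries give regret $\Ot(\sqrt T)$ exactly when the expert can be consulted before acting and has noise level $\Ot(T^{-1/2})$.

Some questions remain. MeshQ needs to know $\Delta$ and $s$, and we have not optimized its computational cost. It ignores the bandit feedback, so we do not claim that it is optimal when this feedback is more informative than the expert. Finally, Theorem~\ref{thm:regret} leaves an additive gap of $(\log T)/q$ at the single smoothness $\nu=d$.

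\appendix

\section{Proofs of Lemmas~\ref{lem:recon} and~\ref{lem:bumps}}\label{app:approx}

The kernels are translation invariant. We may therefore assume that $[-r_0,r_0]^d\subset\X\subset\{x:|x|\le R\}$, with $r_0>0$.

\subsection{Proof of Lemma~\ref{lem:recon}}

Let $\mu$ be the spectral probability measure of $k$. Every $f\in\F$ can be written $f(x)=\int e^{\mathrm i\omega\cdot x}g(\omega)\,d\mu(\omega)$ with $\|g\|_{L^2(\mu)}\le B$. Restrict this integral to $|\omega|\le\Omega$, replace the exponential by its Taylor polynomial of degree $m-1$, and take the real part. By the Cauchy--Schwarz inequality, the resulting polynomial $p$ satisfies
\[
\|f-p\|_\infty\le B\,\mu(|\omega|>\Omega)^{1/2}+\frac{BR^m}{m!}\Big(\int_{|\omega|\le\Omega}|\omega|^{2m}d\mu\Big)^{1/2}.
\]
For the SE kernel, take $\Omega=\infty$. The Gaussian moment is at most $(Cm)^m$, so the error is at most $(C/m)^{m/2}$. For the Mat\'ern kernel, take $\Omega=m/(e^2R)$. Then $\mu(|\omega|>\Omega)\le C\Omega^{-2\nu}$ and $(R\Omega)^m/m!\le e^{-m}$, so the error is at most $Cm^{-\nu}$. In both cases the error is at most $\eta/3$ for some $m\le CD(\eta)^{1/d}$ that does not depend on $f$.

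Take the nodes of Proposition~\ref{prop:mesh} for this $m$, and fix $x\in\X$. On polynomials of degree at most $m$, the map $(p(z_i))_i\mapsto p(x)$ is well defined. It is a linear functional of norm at most $2$ on a subspace of $\ell_\infty^N$. By the Hahn--Banach theorem it is represented by a vector $\lambda(x)$ with $\|\lambda(x)\|_1\le2$. Taking $p=1$ gives $\|\lambda(x)\|_1\ge1$. Finally, the reconstruction is exact on $p$, so its error on $f$ is at most $3\|f-p\|_\infty\le\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:bumps}}

\noindent{\bf Mat\'ern kernel.}
Fix a smooth function $\chi$ with compact support in $(0,1)^d$, maximum $1$ and minimum $-1$. The RKHS on $\R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm, and restriction to $\X$ does not increase the RKHS norm. Scaling the Fourier transform gives $\|\chi((\cdot-x_0)/b)\|_k\le Cb^{-\nu}$ for $b\le1$. Take $b=(Ca/B)^{1/\nu}$. For small $a$, the cube $[-r_0,r_0]^d$ contains at least $cb^{-d}\ge cD(a)$ disjoint open cubes of side $b$. Place one copy of $\chi$ in each, and take $\kappa=1$.

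\smallskip\noindent{\bf SE kernel.}
For an integer $n$, let $F(y)=n^{-2}|\sum_{l=0}^{n-1}e^{\mathrm ily}|^2$ be the normalized Fej\'er kernel, and let $y_j=2\pi j/n$. Then $F$ is even and nonnegative, $F(0)=1$, $F(y_j)=0$ for $0<j<n$, and $\sum_{j=0}^{n-1}F(y-y_j)=1$. For $0<j<n/2$, the identity
\[
p_j(R\cos y)=F(y-y_j)+F(y+y_j)
\]
defines a polynomial $p_j$ of degree less than $n$. On $[-R,R]$ these polynomials are nonnegative, and their sum is at most $1$. At the points $t_i=R\cos y_i$, $0<i<n/2$, they satisfy $p_j(t_i)=\one\{i=j\}$.

For large $n$, at least $cn$ of the $t_j$ lie in $[-r_0,r_0]$. Keep these indices and form the $d$-fold tensor products of the corresponding $p_j$. Group the products into $N\ge cn^d$ disjoint pairs $(p_j^+,p_j^-)$, and set
\[
\phi_j=g_0\cdot(p_j^+-p_j^-),\qquad g_0(x)=e^{-|x|^2/2\ell^2}.
\]
The three pointwise properties hold with $\kappa=\min_\X g_0$.

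It remains to bound the norm. We have $\sum_j\vartheta_j\phi_j=g_0p$, where $p$ has degree less than $n$ in each variable and $|p|\le\|\vartheta\|_\infty$ on $[-R,R]^d$. The expansion of $p$ in the tensor Chebyshev basis of this cube has $n^d$ coefficients, each at most $2^d\|\vartheta\|_\infty$ in absolute value. By the three-term recurrence, the monomial coefficients of the $l$-th Chebyshev polynomial have absolute sum at most $3^l$. Writing $p=\sum_{\mathbf l}c_{\mathbf l}x^{\mathbf l}$ with multi-indices $\mathbf l$, we obtain $\sum|c_{\mathbf l}|\le C^n\|\vartheta\|_\infty$.

The expansion $k(x,x')=g_0(x)g_0(x')\sum_{\mathbf l}x^{\mathbf l}(x')^{\mathbf l}/(\ell^{2|\mathbf l|}\,\mathbf l!)$ and the bound $\mathbf l!\le n^{dn}$ now give
\[
\|g_0p\|_k^2\le\sum_{\mathbf l}c_{\mathbf l}^2\,\ell^{2|\mathbf l|}\,\mathbf l!\le(Cn)^{dn}\|\vartheta\|_\infty^2 .
\]
Take $n=\lfloor c'L(a)/\log L(a)\rfloor$ with a small constant $c'$. Then $(Cn)^{dn}\le e^{L(a)}$. For small $a$ this is at most $(B/a)^2$, and $N\ge cD(a)$. \qed

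\section{Proof of Proposition~\ref{prop:mask}}\label{app:mask}

Let $\E_0$ denote expectation over the mask and the noise when $\vartheta=\theta$. We construct random variables $\Gamma_j\ge0$ such that, for every event $A$ of the transcript,
\begin{equation}\label{eq:goal}
P_j(A)\ge\E_0[\one_A(1-\Gamma_j)],\qquad
\E_0\sum_j\Gamma_j\le h^2\big(4\sqrt{nN}+n\big).
\end{equation}
Applied to the complement of $A_j$, the first inequality gives $P_j(A_j)\le P_0(A_j)+\E_0\Gamma_j$. Summing over $j$ then proves the proposition. Below, $\mv_l$ is the vector of the $l$-th noisy measurement, and $\xi_l$ is its noise.

\subsection{The case without a mask}

In case (B), let $E_j$ be the event that no exact measurement involves coordinate $j$. On $E_j$, all exact results are zero under both $P_0$ and $P_j$. Let $y_l$ be the noisy results. The restriction of $P_j$ to $E_j$ has density
\[
\cosh\Big(h\sum_l\langle\mv_l,e_j\rangle y_l\Big)\exp\Big(-\frac{h^2}2\sum_l\langle\mv_l,e_j\rangle^2\Big)
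\]
with respect to $P_0$. The first part of~\eqref{eq:goal} therefore holds with $\Gamma_j=\one_{E_j^c}+\frac{h^2}2\sum_l\langle\mv_l,e_j\rangle^2$. The second part holds because $\sum_j\Gamma_j\le\min\{n,N\}+h^2n/2$.

\subsection{A change of variables for adaptive measurements}

We turn to case (A). Collect the unknown vector and all potential noise variables into $\omega=(\vartheta,\xi)\in\R^K$. Each result is then an exact linear functional of $\omega$, with vector $(\mv,0)$ or $(\mv_l,e_l)$. Let $Y(\omega)$ be the transcript, and let $V(Y)\subset\R^K$ be the span of the vectors used.

\begin{lemma}\label{lem:shear}
Let $S(Y)\in V(Y)^\perp$ be a Borel function of the transcript. Then the map $\omega\mapsto\omega+S(Y(\omega))$ preserves the transcript and the Lebesgue measure.
\end{lemma}

\begin{proof}
By induction on the measurements, adding a vector orthogonal to $V(Y)$ changes no result. Hence the transcript is preserved.

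Apply the Gram--Schmidt procedure to the successive measurement vectors, skipping those in the span of their predecessors. When the strategy stops, complete the family by applying the same procedure to the standard basis. This yields an orthonormal basis $b_1,\ldots,b_K$ and coordinates $t_i=\langle b_i,\omega\rangle$, where $b_i$ is a Borel function of $t_1,\ldots,t_{i-1}$.

The map $\omega\mapsto t$ is a bijection, with inverse $t\mapsto\sum_it_ib_i$, and it preserves the norm. Suppose that $\omega$ is a standard Gaussian vector. By induction on $i$, given $t_1,\ldots,t_i$, the component of $\omega$ orthogonal to $b_1,\ldots,b_i$ is a standard Gaussian vector of that subspace. Hence $t$ is a standard Gaussian vector. The Gaussian density is positive and depends only on the norm, so $\omega\mapsto t$ preserves the Lebesgue measure.

The event $\{\dim V(Y)=i\}$ is determined by $t_1,\ldots,t_i$. On this event, so are the transcript, the vectors $b_{i+1},\ldots,b_K$ and $S(Y)$. In the coordinates $t$, the map of the lemma therefore fixes $t_1,\ldots,t_i$ and translates the other coordinates by a function of them. By Fubini's theorem, it preserves the Lebesgue measure on each of these events. \qed
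\end{proof}

\subsection{Absorbing the peak into the mask and the noise}

Let $\Pi$ be the orthogonal projection of $\R^N$ onto the span of the vectors of the exact measurements. It is a function of the transcript, and its rank is at most $n$. Fix $j$, and define two vectors of $\R^K$ by
\[
\bar e=(he_j,0),\qquad
z=\Big(h\Pi e_j,\ \big(h\langle\mv_l,(I-\Pi)e_j\rangle\big)_l\Big),
\]
with zero entries for the noise variables that are not used. The difference $\bar e-z$ is orthogonal to every vector $(\mv,0)$ and $(\mv_l,e_l)$ used by the strategy. Thus $\bar e-z\in V(Y)^\perp$.

Let $p$ be the density of $(\theta,\xi)$. When the sign is $\pm$, the vector $\omega$ has density $p(\omega\mp\bar e)$. Apply Lemma~\ref{lem:shear} with $S=\pm(\bar e-z)$, and then the inequality between arithmetic and geometric means. With $z=z(Y(\omega))$, this gives
\begin{equation}\label{eq:gm}
\begin{split}
P_j(A)&=\int\one_A(Y(\omega))\,\frac{p(\omega-z)+p(\omega+z)}2\,d\omega\\
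&\ge\E_0\Bigg[\one_A\,\frac{\sqrt{p(\omega-z)p(\omega+z)}}{p(\omega)}\Bigg].
\end{split}
\end{equation}

The last ratio is a product over the coordinates. A Gaussian coordinate shifted by $y$ contributes $e^{-y^2/2}\ge(1-y^2/2)_+$. Consider a mask coordinate $\theta_i$ shifted by $y$. If $|y|<\cos\theta_i$, then $\theta_i\pm y\in(-\pi/2,\pi/2)$, because $\cos\theta_i\le\pi/2-|\theta_i|$. Its factor is then
\[
\frac{\cos^2(\theta_i+y)\cos^2(\theta_i-y)}{\cos^4\theta_i}
=\Big(1-\frac{\sin^2y}{\cos^2\theta_i}\Big)^2
\ge\Big(1-\frac{2y^2}{\cos^2\theta_i}\Big)_+ .
\]
If $|y|\ge\cos\theta_i$, the right side is zero and is still a lower bound for the factor. Since $\prod_i(1-a_i)_+\ge1-\sum_ia_i$ for $a_i\ge0$, inequality~\eqref{eq:gm} gives the first part of~\eqref{eq:goal} with
\[
\Gamma_j=2h^2\sum_i\frac{\Pi_{ij}^2}{\cos^2\theta_i}+\frac{h^2}2\sum_l\langle\mv_l,(I-\Pi)e_j\rangle^2 .
\]

We finally sum over $j$. The second terms add up to $\frac{h^2}2\sum_l|(I-\Pi)\mv_l|^2\le h^2n/2$. For the first terms, we use $\sum_j\Pi_{ij}^2=\Pi_{ii}$, $\sum_i\Pi_{ii}^2\le\operatorname{tr}\Pi\le n$ and $\E_0\cos^{-4}\theta_i=8/3$. Although $\Pi$ depends on $\theta$, the Cauchy--Schwarz inequality gives
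\[
\E_0\sum_i\frac{\Pi_{ii}}{\cos^2\theta_i}
\le\Big(\E_0\sum_i\Pi_{ii}^2\Big)^{1/2}\Big(\E_0\sum_i\frac1{\cos^4\theta_i}\Big)^{1/2}
\le\sqrt{8nN/3}.
\]
As $2\sqrt{8/3}<4$, the second part of~\eqref{eq:goal} follows. \qed

\end{document}
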